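# Rare-event chance constraints with independent bounded terms: a convex and submodular approximation with sharp error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider individual chance constraints whose random part is a sum of independent terms, each confined to an interval of length $b$. We prove that the $(1-\alpha)$-quantile of such a sum differs by at most $b$ from its Bernstein approximation, once $\log(1/\alpha)$ in that approximation is replaced by half the squared normal quantile. This holds for every $\alpha\le 1/2$, every number of terms and all distributions on those intervals, and the constant cannot be improved. It follows from a two-sided tail inequality that extends the Zubkov–Serov inequality from the binomial law to all such sums. The approximation requires no sampling. It is convex in the decision when the terms are, and it is submodular in the set of terms. As an application, we solve the joint routing and dimensioning problem on bidirected rings with independent heterogeneous ON-OFF connections in polynomial time, within two wavelengths per arc of the optimum on average. When connections may share endpoints, achieving an error below one quarter of a wavelength per arc is NP-hard.

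## 1 Introduction

A chance constraint asks that a random inequality fail with probability at most $\alpha$. In telecommunications and reliability engineering $\alpha$ may be $10^{-6}$ or less, and standard sampling methods then need on the order of $1/\alpha$ scenarios.

Barrera, Homem-de-Mello, Moreno, Pagnoncelli and Canessa [4] attacked this difficulty with importance sampling. Their application is the routing of independent ON-OFF connections in an optical network, together with the choice of link capacities. They showed that one exponential tilt, common to all connections, minimizes a natural bound on the variance. They also found that the method depends on a good outer approximation of the feasible set. For heterogeneous connections only a crude one was available, and their strongest formulation ran out of memory on a ring with nine nodes.

Later work on rare chance constraints has been largely asymptotic. It includes large deviation approximations [24], scenario generation for heavy tails [6], scaling laws as $\alpha\to0$ [5, 9] and decision scaling [7]. For combinatorial decisions, the approximation schemes in [8, 18] relax the risk level additively. The algorithms in [17] allow small $\alpha$ but lose multiplicative factors.

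The main alternative to sampling is the Bernstein approximation of Nemirovski and Shapiro [22], which replaces the probability by its Chernoff bound; see [14] for a recent variant. It is convex and safe, but it can overestimate the required capacity by a multiple of the standard deviation of the load. The same is true of conditional value-at-risk. Both errors grow without bound with the number of terms.

In this paper we show that changing one number removes this growth. Let $W$ be a sum of independent random variables, each with range at most $b$, and let $z_\alpha$ be the standard normal $(1-\alpha)$-quantile. For every $\alpha\in(0,1/2]$, the $(1-\alpha)$-quantile $Q_\alpha(W)$ satisfies

$$
\left|\,Q_\alpha(W)-\inf_{\lambda>0}\frac{\log\mathbb E e^{\lambda W}+z_\alpha^2/2}{\lambda}\,\right|\le b .
$$

There is no condition on the variance, the number of terms or the rarity of the event. Thus, up to the range of a single term, the exact chance constraint has the convexity and submodularity of the Bernstein approximation. For the model of [4], this determines the capacity of every link within one wavelength, for all routings at once. On rings it leads to a polynomial algorithm.

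The closest earlier result is the inequality of Zubkov and Serov [26] for the binomial distribution, which completes work of Alfers and Dinges [2]. Harremoës [12] obtained inequalities of this kind for other parametric families. As far as we know, none was available for general independent bounded summands. The normal approximation behind these results is classical in saddlepoint theory [20], and a similar calibration is used asymptotically in distributionally robust optimization [10]. Refinements of the Chernoff bound based on tilting and the Berry–Esseen theorem, such as Talagrand's [23], make an error of order $b$ plausible. Our inequality has no remainder term or side condition, and has the best constant.

The proof uses a maximum principle. As in Hoeffding's study of Bernoulli trials [13], we examine a worst-case distribution. As in [26], we differentiate along an exponential family. The new step is that the first-order conditions at a worst case force a second derivative of the wrong sign. The direction that reveals this is the common tilt used in [4].

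Section 2 states the inequality and derives convex approximations. Section 3 treats the routing and dimensioning problem. We prove the inequality in Section 4, illustrate it in Section 5 and conclude in Section 6.

## 2 Chance-constrained programming and a calibrated approximation

Consider the problem

$$
\min_{x\in X}h(x)\quad\text{s.t.}\quad \mathbb P\{G_j(x,\xi)\le0\}\ge1-\alpha_j,\qquad j=1,\dots,M. \tag{1}
$$

Our approximation treats each constraint separately, so $M$ is arbitrary and we omit the index $j$.

**Assumption 1.** We have $0<\alpha\le1/2$, the components $\xi_1,\dots,\xi_d$ are independent, and
$$G(x,\xi)=g_0(x)+\sum_{i=1}^d g_i(x,\xi_i).$$
For every $x\in X$ and $i\ge1$, the random variable $g_i(x,\xi_i)$ takes values in an interval of length $b>0$.

### 2.1 Tails and quantiles of a sum

Let $W=W_1+\dots+W_d$, where the $W_i$ are independent and each takes values in an interval of length $b>0$. Write $m=\mathbb EW$ and $\sigma^2=\operatorname{Var}W$, and define

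$$
\Lambda(\lambda)=\log\mathbb Ee^{\lambda W},\qquad I(u)=\sup_{\lambda\in\mathbb R}\{\lambda u-\Lambda(\lambda)\},\qquad r(u)=\operatorname{sgn}(u-m)\sqrt{2I(u)} .
$$

The function $r$ takes values in $[-\infty,\infty]$. Let $I^+$ and $I^-$ be the suprema over $\lambda\ge0$ and $\lambda\le0$. By Jensen's inequality, $I^-(u)=0$ for $u\ge m$ and $I^+(u)=0$ for $u\le m$. Hence

$$
r=\sqrt{2I^+}-\sqrt{2I^-}. \tag{2}
$$

In particular $r$ is nondecreasing. It is strictly increasing where it is finite, because $I$ is convex and vanishes only at $m$.

Under the tilted measure with density $e^{\lambda W-\Lambda(\lambda)}$, the summands remain independent and each lies within $b$ of its mean. Comparing their second and third central moments gives

$$
|\Lambda'''(\lambda)|\le b\,\Lambda''(\lambda)\qquad\text{for all }\lambda. \tag{3}
$$

We write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. The following is our main result. Its proof is in Section 4.

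**Theorem 1.** *Let $W$ be a finite sum of independent random variables, each taking values in an interval of length $b>0$. For every $u\in\mathbb R$,*

$$
\mathbb P\{W\ge u+b\}\ \le\ \bar\Phi\big(r(u)\big)\ \le\ \mathbb P\{W>u-b\}. \tag{4}
$$

For binomial $W$ and integer $u$, this is the inequality of [26]. At $u=m$ it places a median of $W$ within $b$ of the mean, which for Bernoulli summands goes back to Jogdeo and Samuels [15].

For $\alpha\in(0,1/2]$, let $z=z_\alpha\ge0$ solve $\bar\Phi(z)=\alpha$, and put

$$
Q_\alpha(W)=\min\{w:\mathbb P\{W>w\}\le\alpha\},\qquad
B_\alpha(W)=\inf_{t>0}\Big\{\frac{tz^2}{2}+\sum_{i=1}^d t\log\mathbb Ee^{W_i/t}\Big\}. \tag{5}
$$

With $\log(1/\alpha)$ in place of $z^2/2$, the second expression is the Bernstein approximation [22], also called entropic value-at-risk [1].

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $\alpha\in(0,1/2]$,*

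$$
|Q_\alpha(W)-B_\alpha(W)|\le b. \tag{6}
$$

*For no $c<1$ can $b$ be replaced by $cb$ in (6), or in either inequality of (4).*

*Proof.* If $u>B_\alpha(W)$, some $\lambda>0$ satisfies $\lambda u-\Lambda(\lambda)>z^2/2$, so $r(u)>z$. By (4), $\mathbb P\{W\ge u+b\}<\alpha$. Therefore $Q_\alpha(W)\le u+b$.

If $u<u'<B_\alpha(W)$, then $I^+(u')\le z^2/2$. Hence $r(u')\le z$ and $r(u)<z$. By (4), $\mathbb P\{W>u-b\}>\alpha$, so $Q_\alpha(W)>u-b$. This proves (6).

For sharpness, take $b=1$ and let $W$ be Bernoulli with parameter $\alpha$, so that $Q_\alpha(W)=0$. Fix $0\le c<u<1$. For $\alpha<u$,
$$I(u)=u\log\frac u\alpha+(1-u)\log\frac{1-u}{1-\alpha}\le u\log\frac1\alpha .$$
Since $z_\alpha^2/2\sim\log(1/\alpha)$ as $\alpha\to0$, we have $r(u)<z_\alpha$ for small $\alpha$. It follows that $B_\alpha(W)\ge u>c$ and that $\bar\Phi(r(u))>\alpha=\mathbb P\{W>u-c\}$. The variable $-W$ gives the example for the left inequality in (4). □

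### 2.2 Convex inner and outer approximations

Write $B(x)=B_\alpha(G(x,\xi))$. Evaluating it requires expectations over one component at a time and a one-dimensional convex minimization.

**Corollary 3.** *Suppose that Assumption 1 holds, $X$ is convex, and $g_0,\dots,g_d$ are convex in $x$. Then $B$ is convex and*

$$
\{x\in X:B(x)\le-b\}\ \subseteq\ \{x\in X:\mathbb P\{G(x,\xi)>0\}\le\alpha\}\ \subseteq\ \{x\in X:B(x)\le b\}.
$$

*Every point of the outer set satisfies $\mathbb P\{G(x,\xi)>2b\}\le\alpha$. The inner set contains every $x\in X$ with $\mathbb P\{G(x,\xi)>-2b\}\le\alpha$.*

*Proof.* As in [22], the map $(Y,t)\mapsto t\log\mathbb Ee^{Y/t}$ is jointly convex, being a perspective function, and it is nondecreasing in $Y$. The expression minimized in (5) is therefore jointly convex in $(x,t)$, and $B$ is convex. The other statements follow from (6), since $\mathbb P\{G(x,\xi)>w\}\le\alpha$ is equivalent to $Q_\alpha(G(x,\xi))\le w$. □

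If $h$ is also convex, two convex programs thus bracket the optimal value of (1), whatever the number of constraints and their risk levels. The same accuracy holds when the marginal laws are only partly known, for instance through their means.

**Corollary 4.** *Let $\mathcal P_i$ be a nonempty, convex, weakly compact set of laws on a closed interval of length $b$. Let the $W_i$ be independent with laws $\mu_i\in\mathcal P_i$. For $\alpha\in(0,1/2]$, the supremum of $Q_\alpha(W)$ over these laws is within $b$ of*
$$\inf_{t>0}\Big\{\frac{tz^2}2+\sum_i\max_{\mu_i\in\mathcal P_i}t\log\mathbb E_{\mu_i}e^{W_i/t}\Big\}.$$

*Proof.* Take suprema in (6). The expression minimized in (5) is continuous, convex in $t$ and concave in $(\mu_1,\dots,\mu_d)$. Sion's minimax theorem lets us exchange the supremum and the infimum. □

### 2.3 The normal approximation

In practice $Q_\alpha(W)$ is often replaced by $m+z\sigma$. Theorem 2 bounds the error of this rule at every risk level. The result is an explicit inequality of Tusnády type (see [21]) for summands that need not be identically distributed.

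**Corollary 5.** *Under the hypotheses of Theorem 2,*
$$-b\Big(1+\frac{z^2}4\Big)\ \le\ Q_\alpha(W)-m-z\sigma\ \le\ b\Big(1+\frac{z^2}6\Big).$$

*Proof.* By scaling and translation, assume $b=1$ and $m=0$. By (3), $\sigma^2e^{-\lambda}\le\Lambda''(\lambda)\le\sigma^2e^{\lambda}$ for $\lambda\ge0$. Integrating twice gives
$$\frac{\sigma^2\lambda^2}{2+\lambda}\le\sigma^2(e^{-\lambda}-1+\lambda)\le\Lambda(\lambda)\le\sigma^2(e^\lambda-1-\lambda)\le\frac{\sigma^2\lambda^2}{2(1-\lambda/3)} .$$
The first inequality uses $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$, and the last holds for $\lambda<3$. Consequently
$$z\sigma-\frac{z^2}4\le\inf_{t>0}\Big\{\frac{tz^2}2+\frac{\sigma^2}{2t+1}\Big\}\le B_\alpha(W)\le\inf_{t>1/3}\Big\{\frac{tz^2}2+\frac{\sigma^2}{2(t-1/3)}\Big\}=z\sigma+\frac{z^2}6 .$$
Now apply (6). □

## 3 Joint routing and dimensioning

### 3.1 Problem description

We recall the model of [4]. A directed network has arc set $A$. Each connection $c=1,\dots,C$ must be assigned a path from its source to a different destination. Several connections may have the same endpoints.

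The demands $\xi_c$ are independent and take values in $\{0,1,\dots,b\}$, where $b$ is a positive integer. The ON-OFF model is the case $b=1$, with arbitrary rates $\rho_c=\mathbb P\{\xi_c=1\}$.

Let $y_{c,a}\in\{0,1\}$ indicate that connection $c$ uses arc $a$, and let $\mathcal Y$ be the set of binary vectors satisfying the flow conservation constraints. For $\alpha\in(0,1/2]$, the problem is

$$
\mathrm{OPT}=\min\Big\{\sum_{a\in A}w_a:\ y\in\mathcal Y,\ w\in\mathbb Z_+^A,\ \ \mathbb P\Big\{\sum_c\xi_cy_{c,a}>w_a\Big\}\le\alpha\ \ \forall a\in A\Big\}. \tag{7}
$$

For a set $S$ of connections, let $Q(S)$ and $B(S)$ denote the quantities (5) for $\sum_{c\in S}\xi_c$. An arc that carries $S$ needs capacity exactly $Q(S)$, which can be computed by convolution. The approximation is

$$
B(S)=\inf_{t>0}\Big\{\frac{tz^2}2+\sum_{c\in S}\beta_c(t)\Big\},\qquad \beta_c(t)=t\log\mathbb Ee^{\xi_c/t}. \tag{8}
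$$

Here $\beta_c$ is the effective bandwidth of connection $c$ [16]. It is nonincreasing in $t$ by Lyapunov's moment inequality.

### 3.2 A formulation without scenarios

The next lemma is an instance of Topkis's principle that partial minimization preserves submodularity [25].

**Lemma 6.** *Let $D$ be a real function on a set $\mathcal T\subseteq\mathbb R$, and let $\gamma_1,\dots,\gamma_C$ be nonincreasing functions on $\mathcal T$. If $H(S)=\inf_{t\in\mathcal T}\{D(t)+\sum_{c\in S}\gamma_c(t)\}$ is finite for all $S$, then $H$ is submodular. In particular, $B$ is submodular.*

*Proof.* Take pairs $(S,t)$ and $(S',t')$, labeled so that $t\ge t'$. Use $t$ for the union and $t'$ for the intersection. Since $\gamma_c(t)\le\gamma_c(t')$ for $c\in S'\setminus S$,
$$H(S\cup S')+H(S\cap S')\le D(t)+\sum_{c\in S}\gamma_c(t)+D(t')+\sum_{c\in S'}\gamma_c(t').$$
Now take the infimum over $t$ and $t'$. □

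For each ordering $c_1,\dots,c_C$ of the connections, define a vector $\pi$ by
$$\pi_{c_k}=B(\{c_1,\dots,c_k\})-B(\{c_1,\dots,c_{k-1}\}),$$
and let $\Pi$ be the set of these vectors. Since $B$ is submodular and $B(\emptyset)=0$, a theorem of Lovász [19] applies. It says that $\max_{\pi\in\Pi}\pi^\top y$ agrees with $B$ at binary points and is the convex envelope of $B$ on $[0,1]^C$. A maximizing $\pi$ is found by sorting the coordinates of $y$ in decreasing order.

Following the use of such inequalities for mean-risk objectives in [3], consider

$$
\min\Big\{\sum_{a\in A}v_a:\ y\in\mathcal Y,\ \ v_a\ge\sum_c\pi_cy_{c,a}\ \ \forall a\in A,\ \pi\in\Pi\Big\}. \tag{9}
$$

**Proposition 7.** *On any network, the value of (9) is within $b|A|$ of $\mathrm{OPT}$. An optimal routing of (9), with the exact capacities given by $Q$, is feasible for (7) and costs at most $\mathrm{OPT}+2b|A|$. Moreover, $\max_{\pi\in\Pi}\pi^\top y$ is within $b$ of the convex envelope of $Q$ on all of $[0,1]^C$.*

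*Proof.* By Theorem 2, the two costs of any routing differ by at most $b|A|$. This gives the first two statements. Taking convex envelopes in $B-b\le Q\le B+b$ gives the third. □

### 3.3 Ring networks

A bidirected ring has $N\ge3$ nodes on a cycle and one arc in each direction between neighbors, so $|A|=2N$. This is the topology of the experiments in [4].

**Theorem 8.** *Consider (7) on a bidirected ring, with independent demands in $\{0,\dots,b\}$. Suppose that $\alpha\le1/2$ and all probabilities $\mathbb P\{\xi_c=k\}$, $0\le k\le b$, are listed as rational numbers. There is a deterministic polynomial-time algorithm that returns a feasible solution of cost at most $\mathrm{OPT}+2b|A|$.*

The running time depends on $\alpha$ only through its encoding length, and every chance constraint holds without relaxation.

*Proof.* We first replace $B$ by a rational submodular function. Put $\eta=1/(4|A|)$. Choose a rational $\delta>0$ and an integer $J$ such that
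$$\delta z^2\le\eta\qquad\text{and}\qquad J\delta\ge \frac{Cb^2}{4\eta}.$$
Since $z^2\le2\log(1/\alpha)$, we can take $J$ polynomial in the input size.

Restrict $t$ in (8) to $\{\delta,2\delta,\dots,J\delta\}$. If $t\le J\delta$, rounding it up to the grid increases the expression in braces by at most $\delta z^2/2\le\eta/2$. If $t>J\delta$, replacing it by $J\delta$ also increases that expression by at most $\eta/2$. Indeed, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\xi_c\le\beta_c(t)\le\mathbb E\xi_c+\frac{b^2}{8t}.$$

Next approximate the numbers $j\delta z^2/2$ and $\beta_c(j\delta)$ by rationals, with error at most $\eta/(2C+2)$. Taking running minima in $j$ makes the approximations of each $\beta_c$ nonincreasing and preserves this error bound. By Lemma 6, the resulting function $\tilde B$ is submodular. It can be evaluated in polynomial time, and Theorem 2 gives
$$|\tilde B(S)-Q(S)|\le b+\eta\qquad\text{for all }S. \tag{10}$$

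Demands are nonnegative, so it suffices to use simple paths. A routing is then described by the set $R$ of connections sent clockwise. Let $K_a$ be the set of connections whose path in the direction of arc $a$ contains $a$. A clockwise arc carries $R\cap K_a$, and a counterclockwise arc carries $K_a\setminus R$. Define
$$H(R)=\sum_{a\text{ clockwise}}\tilde B(R\cap K_a)+\sum_{a\text{ counterclockwise}}\tilde B(K_a\setminus R).$$

The map $R\mapsto R\cap K_a$ preserves unions and intersections, and $R\mapsto K_a\setminus R$ interchanges them. Thus $H$ is submodular. A rational submodular function with a polynomial-time evaluation algorithm can be minimized in polynomial time [11].

Take a minimizer and give each arc its exact capacity. Applying (10) to this routing and to an optimal one bounds its cost by $\mathrm{OPT}+2b|A|+1/2$. The cost is an integer, which finishes the proof. □

An additive error proportional to $|A|$ cannot be avoided.

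**Proposition 9.** *Fix a rational $\alpha\in(0,1/2]$ and an even $N\ge4$. For ON-OFF connections on the bidirected ring with $N$ nodes, with shared endpoints allowed, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge|A|/4$.*

*Proof.* Take an instance of PARTITION with positive integers $n_1,\dots,n_C$ of sum $2K$. Put $\ell=-\log(1-\alpha)/(K+1/2)$. In polynomial time we can choose rational rates satisfying
$$n_c\ell\le-\log(1-\rho_c)\le\Big(n_c+\frac1{2C}\Big)\ell .$$
Now $Q(S)=0$ if and only if $\prod_{c\in S}(1-\rho_c)\ge1-\alpha$, which holds if and only if $\sum_{c\in S}n_c\le K$.

Let all connections join the same source to the opposite node. If an equal partition exists, then $\mathrm{OPT}=0$. Otherwise one of the two paths needs positive capacity on each of its $N/2=|A|/4$ arcs. □

## 4 Proof of the tail inequality

By scaling we take $b=1$. It suffices to prove the left inequality in (4), since applying it to $-W$ at $-u$ gives the right one. We use the following lemma, which is proved in Section 4.3.

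**Lemma 10.** *Suppose that $b=1$, $\sigma>0$ and $\lambda\ne0$. Let $u=\Lambda'(\lambda)$ and $\Delta=u-m$. Then*
$$\frac{\Delta}{2I(u)}<\frac1{1-e^{-\lambda}} .$$

### 4.1 Summands with finite support

Fix finite sets $D_1,\dots,D_d\subset\mathbb R$ of diameter at most one, and fix $u\notin D_1+\dots+D_d$. Let $\mu=(\mu_1,\dots,\mu_d)$ range over the compact set of tuples of laws on these sets. For independent summands with these laws, define
$$F(\mu)=\mathbb P_\mu\{W\ge u+1\},\qquad \Psi(\mu)=\bar\Phi(r_\mu(u)).$$
We show that $F\le\Psi$ everywhere.

*Step 1: a worst case exists.* The function $F$ is a polynomial. We check that $\Psi$ is continuous.

Suppose that $u$ lies strictly between the extreme values of $W$ under $\mu$. Then $\Lambda_\mu'(\lambda)=u$ has a unique solution $\lambda$, which is locally a smooth function of $\mu$ by the implicit function theorem. Since $I_\mu(u)=\int_0^\lambda t\Lambda_\mu''(t)\,dt$, we have

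$$
r_\mu(u)=\lambda\Big(2\int_0^1s\,\Lambda_\mu''(s\lambda)\,ds\Big)^{1/2}. \tag{11}
$$

Thus $r_\mu(u)$ is smooth near $\mu$, even when $\lambda=0$.

If $u$ exceeds the largest value of $W$, then $I_\mu^+(u)=\infty$. As a supremum of continuous functions, $I_\mu^+(u)$ is lower semicontinuous in $\mu$. Hence $\Psi$ is continuous at this point, with value $0$. Likewise, if $u$ is below the smallest value of $W$, then $\Psi$ is continuous there with value $1$. Our choice of $u$ excludes all other cases.

Suppose, for a contradiction, that $F-\Psi$ has a positive maximum, attained at $\mu$. In the last two cases $F-\Psi\le0$, so $\mu$ belongs to the first case, and $\sigma>0$. Replace each $D_i$ by the support of $\mu_i$. From now on all quantities refer to this $\mu$. Write $r=r(u)$, $I=I(u)$ and $\Delta=u-m$, and define
$$Y_i=W_i-\mathbb EW_i,\qquad \sigma_i^2=\mathbb EY_i^2,\qquad L_i(t)=\frac{e^{\lambda t}}{\mathbb Ee^{\lambda W_i}},\qquad T_i=u+1-\sum_{j\ne i}W_j .$$
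The variable $T_i$ is independent of $W_i$. The event $E=\{W\ge u+1\}$ equals $\{T_i\le W_i\}$.

*Step 2: first-order conditions.* Let $s'<s$ belong to $D_i$. We can move a small mass from $s'$ to $s$ or the other way, so the derivative of $F-\Psi$ in this direction vanishes.

The derivative of $F$ is $\mathbb P\{s'<T_i\le s\}$. Since $\lambda$ is a stationary point of $\lambda u-\Lambda(\lambda)$, the derivative of $I$ is $-(L_i(s)-L_i(s'))$. For $\lambda\ne0$, the derivative of $\Psi$ is therefore $\varphi(r)(L_i(s)-L_i(s'))/r$. For $\lambda=0$, the derivative of $\lambda$ is $-(s-s')/\sigma^2$, and (11) shows that the derivative of $\Psi$ is $\varphi(0)(s-s')/\sigma$. In both cases,

$$
\mathbb P\{s'<T_i\le s\}=\kappa\int_{s'}^sL_i(t)\,dt, \tag{12}
$$

where $\kappa=\varphi(r)\lambda/r$ if $\lambda\neq0$, and $\kappa=\varphi(0)/\sigma$ if $\lambda=0$. The constant $\kappa$ is positive and does not depend on $i$.

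*Step 3: the common tilt.* Let $\mu^\theta$ be obtained by tilting every marginal with the same parameter $\theta$. Put $f(\theta)=F(\mu^\theta)$ and $\psi(\theta)=\Psi(\mu^\theta)$. By maximality,

$$
f'(0)=\psi'(0),\qquad f''(0)\le\psi''(0). \tag{13}
$$

Differentiating $f(\theta)=\mathbb E[\mathbb 1_Ee^{\theta W-\Lambda(\theta)}]$ gives
$$f'(0)=\sum_i\mathbb E[Y_i\mathbb 1_E],\qquad f''(0)=\sum_i\mathbb E\big[(Y_i(W-m)-\sigma_i^2)\mathbb 1_E\big].$$
Define
$$k_i(t)=\mathbb E[Y_i\mathbb 1_{\{W_i\ge t\}}],\qquad q_i(t)=\mathbb E\big[(Y_i(W_i-t)-\sigma_i^2)\mathbb 1_{\{W_i\ge t\}}\big].$$
We have $W-m=\Delta+1+W_i-T_i$. Conditioning on $T_i$ therefore yields

$$
f'(0)=\sum_i\mathbb Ek_i(T_i),\qquad f''(0)=(\Delta+1)f'(0)+\sum_i\mathbb Eq_i(T_i). \tag{14}
$$

Both $k_i$ and $q_i$ vanish for $t\le\min D_i$ and for $t>\max D_i$. On each gap $\Gamma=(s',s]$ between consecutive points of $D_i$, the function $k_i$ is a nonnegative constant and $q_i$ is affine with slope $-k_i$. Hence (12) gives

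$$
f'(0)=\kappa\sum_i\int k_iL_i\,dt. \tag{15}
$$

Since $q_i\ge q_i(s)$ on $\Gamma$, it also gives
$$\mathbb E[q_i(T_i)\mathbb 1_{\{T_i\in\Gamma\}}]\ \ge\ \kappa\, q_i(s)\int_\Gamma L_i\,dt\ =\ \kappa\int_\Gamma\big(q_i(t)-(s-t)k_i(t)\big)L_i(t)\,dt .$$

Under the probability density on $\Gamma$ proportional to $L_i$, the variable $v=s-t$ has density proportional to $e^{-\lambda v}$ on $[0,s-s']$. Its mean increases with $s-s'$, and $s-s'\le1$. The mean is thus at most

$$
\omega=\frac{\int_0^1ve^{-\lambda v}\,dv}{\int_0^1e^{-\lambda v}\,dv}=\frac1\lambda-\frac1{e^\lambda-1}, \tag{16}
$$

with $\omega=1/2$ when $\lambda=0$. Summing over the gaps and over $i$, and using (14) and (15), we obtain

$$
f''(0)\ \ge\ (\Delta+1-\omega)f'(0)+\kappa\sum_i\int q_iL_i\,dt. \tag{17}
$$

*Step 4: the case $\lambda\ne0$.* Put $a_i=\min D_i$ and $\Delta_i=\mathbb E[Y_iL_i(W_i)]$. Then $\sum_i\Delta_i=\Lambda'(\lambda)-m=\Delta$. For $w\ge a_i$,
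$$\int_{a_i}^wL_i\,dt=\frac{L_i(w)-L_i(a_i)}\lambda,\qquad \int_{a_i}^w(w-t)L_i(t)\,dt=\frac{L_i(w)-L_i(a_i)}{\lambda^2}-\frac{(w-a_i)L_i(a_i)}\lambda .$$
Using Fubini's theorem, $\mathbb EY_i=0$ and $\mathbb EL_i(W_i)=1$, we find
$$\int k_iL_i\,dt=\frac{\Delta_i}\lambda,\qquad \int q_iL_i\,dt=\frac{\Delta_i}{\lambda^2}-\frac{\sigma_i^2}\lambda .$$
Thus $f'(0)=\kappa\Delta/\lambda>0$, and (17) becomes

$$
\frac{f''(0)}{f'(0)}\ \ge\ \Delta+1-\omega+\frac1\lambda-\frac{\sigma^2}\Delta\ =\ \Delta-\frac{\sigma^2}\Delta+\frac1{1-e^{-\lambda}}. \tag{18}
$$

To compute $\psi''(0)$, write $r_\theta=r_{\mu^\theta}(u)$. Under $\mu^\theta$, the logarithmic moment generating function of $W$ is $\Lambda(\theta+\cdot)-\Lambda(\theta)$. Therefore

$$
r_\theta^2/2=I-\theta u+\Lambda(\theta). \tag{19}
$$

Let dots denote derivatives at $\theta=0$. Then $r\dot r=-\Delta$ and $\dot r^2+r\ddot r=\sigma^2$. Since $\psi(\theta)=\bar\Phi(r_\theta)$,

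$$
\frac{\psi''(0)}{\psi'(0)}=-r\dot r+\frac{\ddot r}{\dot r}=\Delta-\frac{\sigma^2}\Delta+\frac\Delta{2I}. \tag{20}
$$

By Lemma 10, the right side of (18) is strictly larger than that of (20). As $f'(0)=\psi'(0)>0$, this contradicts (13).

*Step 5: the case $\lambda=0$.* Now $L_i=1$, $\Delta=0$ and $\omega=1/2$. Fubini's theorem gives
$$\int k_i\,dt=\sigma_i^2,\qquad \int q_i\,dt=\tfrac12\mathbb E[Y_i(W_i-a_i)^2]-\sigma_i^2\,\mathbb E[W_i-a_i]=\tfrac12\mathbb EY_i^3 .$$
Put $\tau=\sum_i\mathbb EY_i^3$. Then $f'(0)=\kappa\sigma^2>0$, and (17) yields
$$\frac{f''(0)}{f'(0)}\ge\frac12+\frac\tau{2\sigma^2}.$$
By (19), $r_\theta=-\sigma\theta-\tau\theta^2/(6\sigma)+O(\theta^3)$, so $\psi''(0)/\psi'(0)=\tau/(3\sigma^2)$. Since $|\tau|\le\sigma^2$ by (3), the first ratio exceeds the second by at least $1/3$. This again contradicts (13).

We conclude that $\mathbb P\{W\ge u+1\}\le\bar\Phi(r(u))$ whenever the summands have finite support and $u$ is not a possible value of $W$.

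### 4.2 General summands

Fix $u\in\mathbb R$ and $\varepsilon>0$. Round each $W_i$ upward to a finite grid in its own closed interval of length one. With fine enough grids, the rounded sum satisfies $W\le\tilde W\le W+\varepsilon/2$. By (2), its function $\tilde r$ satisfies $\tilde r(v)\ge r(v-\varepsilon/2)$ for all $v$.

Choose $v\in(u-\varepsilon/2,u)$ that is not a possible value of $\tilde W$. Section 4.1 gives
$$\mathbb P\{W\ge u+1\}\le\mathbb P\{\tilde W\ge v+1\}\le\bar\Phi(\tilde r(v))\le\bar\Phi(r(u-\varepsilon)).$$

A lower semicontinuous convex function on the line is continuous, as an extended real function, on the closure of its domain. For $I$ that closure is $[\operatorname{ess\,inf}W,\operatorname{ess\,sup}W]$. Hence $r$ is left continuous except possibly at $\operatorname{ess\,inf}W$. Letting $\varepsilon\to0$ proves the inequality at every other $u$.

At $u=\operatorname{ess\,inf}W$ we have $e^{-I(u)}=\mathbb P\{W=u\}$ and $r(u)\le0$. The bound $\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$ gives
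$$\bar\Phi(r(u))\ge1-\mathbb P\{W=u\}\ge\mathbb P\{W\ge u+1\}.$$
This completes the proof of Theorem 1. □

### 4.3 Proof of Lemma 10

We have $\Delta=\int_0^\lambda\Lambda''(t)\,dt$ and $I(u)=\int_0^\lambda t\Lambda''(t)\,dt$. Thus $I(u)/\Delta$ is the mean of the density proportional to $\Lambda''$ on the interval between $0$ and $\lambda$.

By (3), $e^t\Lambda''(t)$ is nondecreasing. This mean is therefore at least the mean of the density proportional to $e^{-t}$ on the same interval:
$$\frac{I(u)}\Delta\ \ge\ 1-\frac\lambda{e^\lambda-1}\ =\ \frac{1-e^{-\lambda}}2+\frac{\sinh\lambda-\lambda}{e^\lambda-1}\ >\ \frac{1-e^{-\lambda}}2 .$$
The last step holds for either sign of $\lambda$. Both $2I(u)/\Delta$ and $1-e^{-\lambda}$ have the sign of $\lambda$, so taking reciprocals proves the lemma. □

## 5 Numerical illustration

Table 1 uses the parameters of the ring example in [4], namely $\rho_c=0.1$ and $\alpha=10^{-6}$. Here $z^2/2\approx11.30$, whereas $\log(1/\alpha)\approx13.82$. The first three exact capacities are those reported in [4]. The last entry of that column follows from Theorem 2.

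| Connections on the arc | Exact capacity $Q$ | Approximation $B$ | Bernstein approximation |
|---|---|---|---|
| 6 | 5 | 5.6 | 6.0 |
| 10 | 7 | 7.3 | 8.1 |
| 28 | 12 | 12.6 | 13.8 |
| 10,000 | 1145 or 1146 | 1145.6 | 1161.3 |

Table 1: Capacity of one arc.

For fixed $\rho$ and $\alpha$, the excess of the Bernstein approximation grows like $(\sqrt{2\log(1/\alpha)}-z)\sigma$ with the number of connections. The error of $B$ never exceeds one.

## 6 Conclusions

For sums of independent bounded terms, the moment generating function determines every upper quantile, through a one-dimensional minimization, to within the range of one term. The accuracy does not deteriorate as the event becomes rarer or the number of terms grows. This gives the outer approximation sought in [4], a formulation of their heterogeneous model without scenarios, and a polynomial algorithm on rings whose error for ON-OFF traffic has the best possible order unless P = NP.

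The results concern individual chance constraints and use both independence and boundedness. They are most informative when no single term is comparable to the whole safety margin. On general networks, (9) remains an integer program, and we have not tested it computationally. For ON-OFF traffic on rings, the best error per arc achievable in polynomial time lies between $1/4$ and $2$ if P ≠ NP, and its exact value is open.
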